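# Learning to Act in Dec-POMDPs: How Discounting and Signalling Set the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Résumé

Combien d'épisodes faut-il pour apprendre un plan décentralisé presque optimal ? Nous déterminons ce nombre, à des facteurs logarithmiques près, lorsque les états cachés et les commandes sont en nombre fini et que les états sont enregistrés pendant l'apprentissage. Il présente une transition de phase selon le facteur d'actualisation, dont le seuil et les exposants sont donnés par les capacités de Rényi des actionneurs.

**Mots Clef.** Dec-POMDP, apprentissage par renforcement, vitesses minimax, capacité de Rényi.

## Abstract

Does the cost of learning a decentralized plan depend on the private observation spaces or on the joint one? We show that the discount factor $\gamma$ decides. Consider $n$ agents, each with $m$ controls and $N$ observations, and a fixed finite set of hidden states, recorded during training. Up to logarithmic factors, the optimal number of episodes for a small error $\epsilon$ is $N^\theta/\epsilon^2$, where $\theta=\max\{1,\,n-2\log_m(1/\gamma)\}$. We determine the minimax error at all sample sizes, for continuous observations as well, and under any finite actuation noise. The threshold and the exponents are given by the Rényi capacities of the actuators.

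**Keywords.** Dec-POMDPs, Reinforcement Learning, Minimax Rates, Rényi Capacity.

## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), agents may be trained together, but each acts on its own observations. Dibangoye and Buffet [2018] train such a team from a replay pool of episodes, keeping the hidden states when these are available. For horizon $\ell$ they suggest a pool of order $\ell^2/\epsilon^2$. This suffices to evaluate one plan fixed in advance. To *select* a plan, the pool must also grow with the observation space, and it is not clear with which one. Each agent responds to only $N$ symbols, yet the $\alpha$-functions that score a plan depend on all $N^n$ joint observations.

Earlier guarantees fall into two families. *Policy-based* analyses bound the complexity of the class of plans [Kearns et al., 1999]. For unrestricted plans this grows with the number of private histories, hence exponentially with the horizon.

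*Model-based* analyses estimate the dynamics. Zhang et al. [2021] treat deterministic observations, and Liu and Zhang [2023] rely on information sharing. The closest result is that of Lee et al. [2023] for POMDPs whose states are revealed in hindsight. They prove that a sample size linear in the number of observations is necessary and sufficient. For a team that pools its observations, this is $N^n/\epsilon^2$, which is also the cost of estimating the dynamics in total variation.

This paper shows that a decentralized team needs polynomially fewer episodes, and determines how many. A team can exploit a joint observation only by signalling through its controls, and each step spent signalling costs a factor $\gamma$. One number $\lambda\in(0,\frac12]$ summarizes this exchange. For noiseless actuators,
$$\lambda=\min\Big\{\frac12,\ \frac{\log(1/\gamma)}{(n-1)\log m}\Big\},$$
and in general a Rényi capacity replaces $\log m$. Up to logarithmic factors, the minimax error after $K\ge N$ episodes is
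$$\min\Big\{(N/K)^{\lambda},\ \sqrt{N^{\,n-2(n-1)\lambda}/K}\Big\}.$$
For private observations in $[0,1]^d$ with $\beta$-Hölder joint densities, it is $K^{-b}$ with
$$b=\min\Big\{\frac{\beta}{2\beta+d},\ \frac{\beta+(n-1)\lambda d}{2\beta+nd}\Big\}.$$
An impatient team thus learns at the single-agent rate, and the rate of a centralized team is approached only as $\gamma\to1$. To our knowledge, neither these rates nor their connection with channel capacity were known.

Several of our tools are borrowed. Weighted families of rectangles come from communication complexity [Jain and Klauck, 2010], where Prabhakaran and Prabhakaran [2016] related them to Rényi information of order infinity. Klopp and Verzelen [2019] studied estimation against a single rectangle, that is, in cut norm. Rényi capacities govern transmission above the Shannon capacity [Arimoto, 1973; Dueck and Körner, 1979], even with feedback [Polyanskiy and Verdú, 2010]. The main new step is a decomposition of $\alpha$-functions according to the total *perimeter* of their rectangles.

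Section 2 defines the model and $\lambda$. Section 3 proves the decomposition and its statistical consequences. Section 4 gives an algorithm attaining the rates, and Section 5 gives domains on which no algorithm does better.

## 2 Planning in Dec-POMDPs as Signalling

### 2.1 Dec-POMDPs with Noisy Actuators

A Dec-POMDP $M$ has $n\ge2$ agents, a finite set $X$ of at least three hidden states, an initial belief $b_0$, and a discount factor $\gamma\in(0,1)$. Agent $i$ has $m\ge2$ controls and an observation set $Z^i$. We write $U$ and $Z$ for the sets of joint controls and joint observations. Rewards are $r(x,u)\in[-1,1]$.

Each control $u^i$ independently produces an *effect* $e^i$ in a finite set $E$, with probability $W(e^i|u^i)$. Every effect is possible under some control. The next state and the joint observation depend on the controls only through their effects:
$$p(y,\mathrm dz|x,u)=\sum_{e\in E^n}\prod_{i=1}^nW(e^i|u^i)\;\tilde p(y,\mathrm dz|x,e).$$
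When $W$ is the identity, this is no restriction. We study two classes of models.

- **Finite observations.** Here $|Z^i|=N$ and $\tilde p$ is arbitrary.
- **Continuous observations.** Here $Z^i=[0,1]^d$, and each $\tilde p(y,\cdot|x,e)$ has a density that is Hölder in the sup norm, with exponent $\beta\in(0,1]$ and constant $H$.

We assume $N\ge|E|^{n-1}$, and that $H$ exceeds a constant depending on $n,d,|E|$. These two assumptions are used only in Section 5.

A plan $\rho$ gives each control $u_t^i$ as a measurable function of $z^i_{1:t}$. Randomized plans are mixtures of such plans and do no better. Let $J_M(\rho)\doteq\mathbb E\sum_{t\ge0}\gamma^tr(x_t,u_t)$ and $J_M^*\doteq\sup_\rho J_M(\rho)$.

The learner knows the class and $b_0$, but neither $\tilde p$ nor $r$. It runs $K\ge3$ episodes from $b_0$, choosing their lengths and controls adaptively. It stores all states, controls, rewards and observations, and then returns a plan $\hat\rho$. The minimax error is
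$$\mathcal R(K)\doteq\inf_{\text{learner}}\ \sup_M\ \mathbb E\big[J_M^*-J_M(\hat\rho)\big].$$
For finite observations we take $K\ge N$. Constants $C$ may depend on $n,|X|,W,\gamma,d,\beta,H$, but never on $N$ or $K$. We write $A\lesssim B$ for $A\le C(\log K)^CB$.

### 2.2 The Signalling Index

For $\nu\ge1$, let
$$\Gamma(\nu)\doteq\max_P\sum_{e\in E}\Big(\sum_aP(a)W(e|a)^\nu\Big)^{1/\nu},\tag{1}$$
where $P$ ranges over distributions on the controls of one agent. The quantity $\frac{\nu}{\nu-1}\log\Gamma(\nu)$ is the Rényi capacity of $W$ of order $\nu$ [Sibson, 1969]. The function $\Gamma$ is continuous and nondecreasing, and $\Gamma(1)=1$.

From now on, $\nu$ is the largest number in $[1,2]$ such that
$$\gamma\,\Gamma(\nu)^{n-1}\le1.\tag{2}$$
Then $\nu>1$, and (2) is an equality if $\nu<2$. Write $\Gamma\doteq\Gamma(\nu)$. The *signalling index* is $\lambda\doteq1-1/\nu$. For the identity channel, $\Gamma(\nu)=m^{1-1/\nu}$, which gives the formula in the introduction.

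Let $\theta\doteq n-2(n-1)\lambda$, and let $b$ be as in the introduction. The target rate is given by $\eta(0)\doteq1$ and, for $j\ge1$,
$$\eta(j)\doteq\begin{cases}\min\{1,\ (N/j)^\lambda,\ \sqrt{N^\theta/j}\}&\text{(finite observations)},\\ j^{-b}&\text{(continuous observations)}.\end{cases}$$
The function $\eta(j)$ is nonincreasing and $\sqrt j\,\eta(j)$ is nondecreasing. We shall prove that $\eta(K)\lesssim\mathcal R(K)\lesssim\eta(K)$. Both bounds use the following classical construction.

**Lemma 1.** *Let $P$ attain (1), and set $Q(e)\doteq\Gamma^{-1}(\sum_aP(a)W(e|a)^\nu)^{1/\nu}$. Then $Q$ is a positive probability vector, and for every control $a$,*
$$\sum_eQ(e)\big(W(e|a)/Q(e)\big)^\nu\le\Gamma^\nu.$$

*Proof.* The entries of $Q$ sum to one by (1). Suppose $Q(e)=0$, and move mass $t$ to a control that can produce $e$. The sum in (1) gains a term of order $t^{1/\nu}$ and loses $O(t)$, contradicting optimality. So $Q$ is positive. The derivative of the sum in the direction of the point mass at $a$ is
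$$\tfrac1\nu\Big(\sum_e(\Gamma Q(e))^{1-\nu}W(e|a)^\nu-\Gamma\Big),$$
and it must be nonpositive. □

## 3 Learning in Dec-POMDPs with Rectangles

We must describe the $\alpha$-functions of decentralized plans, estimate the dynamics well enough to integrate them, and pass from one-step errors to values.

### 3.1 Addressing Representation Issues

Fix a plan, a time $t\ge1$, past observations $z_{1:t-1}$ and a state $y$. The *section of lag $k\ge0$* is
$$f_k(z)\doteq\mathbb E\{r(x_{t+k},u_{t+k})\mid x_t=y,\ z_{1:t-1},\ z_t=z\},$$
defined for every $z$ by running the process forward. As a function of the latest observation, the plan's $\alpha$-function is $\sum_k\gamma^kf_k$.

Let $\mu$ be the uniform probability on $Z^i$. A *rectangle* $R=R^1\times\dots\times R^n$ has measurable sides $R^i\subseteq Z^i$. Its perimeter is $\operatorname{per}(R)\doteq\sum_i\mu(R^i)$. A *$T$-packing* is a function $\varphi=\int c_\omega\mathbf 1_{R_\omega}\,\mathrm d\omega$, where $\omega$ ranges over a finite measure space, $|c_\omega|\le1$, and
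$$\sup_z\int\mathbf 1_{R_\omega}(z)\,\mathrm d\omega\le1,\qquad\int\operatorname{per}(R_\omega)\,\mathrm d\omega\le T.$$
We call these two quantities the *overlap* and the *total perimeter*. Set $T_l\doteq2^{\nu l}$ for $l\ge0$.

**Theorem 1.** *Every section of lag $k$ can be written as a finite sum*
$$f_k=A_k\sum_{l\ge0}T_l^{-\lambda}\varphi_l,$$
*where $\varphi_l$ is a $T_l$-packing and $0<A_k\le C(k+1)^{n-1}\gamma^{-k}$.*

*Proof.* Consider a reference process started from $x_t=y$. At times $t,\dots,t+k-1$, all effects are drawn independently from $Q$, and the next state and observation are drawn from $\tilde p$. A uniform joint control $\bar u$ is then drawn independently. The law $\mathbb Q$ of the resulting trajectory $\tau$ does not depend on $z$.

Given $\tau$ and $z^i$, the plan determines the controls $u^i_t,\dots,u^i_{t+k}$ that agent $i$ would choose. Define
$$\Lambda^i(z^i)\doteq m\,\mathbf 1\{u^i_{t+k}=\bar u^i\}\prod_{h=t}^{t+k-1}\frac{W(e_h^i|u_h^i)}{Q(e_h^i)}.$$
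These numbers are at most $S\doteq m(\min_eQ(e))^{-k}$. A change of measure gives
$$f_k(z)=\mathbb E_{\mathbb Q}\Big[r(x_{t+k},\bar u)\prod_i\Lambda^i(z^i)\Big].\tag{3}$$

Fix $z$. Under $\mathbb Q$, the control $u_h$ is determined by the past, while the effects $e^i_h$ are independent of the past and of each other. Conditioning step by step shows that any product of distinct $\Lambda^i$ has mean one. By Lemma 1, raising one of them to the power $\nu$ costs at most $\Gamma^\nu$ per step, and $m^{\nu-1}$ for the last control. Hence, with $B\doteq(m\Gamma^k)^{n-1}$, for every agent $j$,
$$\mathbb E_{\mathbb Q}\Big[\Lambda^j\prod_{i\ne j}\big(\Lambda^i+(\Lambda^i)^\nu\big)\Big]\le2^{n-1}B^\nu.\tag{4}$$

Let $\omega=(\tau,v)$ with $v\in[0,S]^n$, under the product of $\mathbb Q$ and Lebesgue measure. Set $R^i_\omega\doteq\{z^i:\Lambda^i(z^i)>v_i\}$ and $c_\omega\doteq r(x_{t+k},\bar u)$. Then (3) reads $f_k=\int c_\omega\mathbf 1_{R_\omega}\mathrm d\omega$.

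Put $\sigma_j\doteq\prod_{i\ne j}\max(1,v_i)$. Let $\sigma(\omega)$ be $\sigma_j$ for the first $j$ that maximizes $\mu(R_\omega^j)$. Partition the space into
$$\Omega_0\doteq\{\sigma\le B\},\qquad\Omega_l\doteq\{2^{l-1}B<\sigma\le2^lB\}\quad(l\ge1).$$
Only finitely many parts are nonempty.

*Overlap.* The overlap on $\Omega_0$ is at most $\sup_z\mathbb E_{\mathbb Q}\prod_i\Lambda^i=1$. For $l\ge1$, combine (4) with $\int_0^\Lambda\max(1,v)^{\nu-1}\mathrm dv\le\Lambda+\Lambda^\nu$:
$$\int_{\Omega_l}\mathbf 1_{R_\omega}(z)\,\mathrm d\omega\le(2^{l-1}B)^{1-\nu}\sum_j\int\sigma_j^{\nu-1}\mathbf 1_{R_\omega}(z)\,\mathrm d\omega\le n2^nB\,2^{-l(\nu-1)}.$$

*Total perimeter.* If $\omega\in\Omega_l$ and $j$ is the selected side, then $\operatorname{per}(R_\omega)\le n\mu(R^j_\omega)$ and $1\le2^lB/\sigma_j$. Moreover, $\mathbb E_{\mathbb Q}\int_0^S\mu(R^j_\omega)\,\mathrm dv_j=\mathbb E_{\mathbb Q}\int\Lambda^j\mathrm d\mu=1$. Integrating over the other coordinates of $v$,
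$$\int_{\Omega_l}\operatorname{per}(R_\omega)\,\mathrm d\omega\le n2^lB\sum_j\int\frac{\mu(R_\omega^j)}{\sigma_j}\,\mathrm d\omega=n^22^lB(1+\ln S)^{n-1}.$$

Take $A_k\doteq n^22^n(1+\ln S)^{n-1}B$. Since $T_l^{-\lambda}=2^{-l(\nu-1)}$, the part $\Omega_l$ has overlap at most $A_kT_l^{-\lambda}$ and total perimeter at most $A_kT_l^{1-\lambda}$. Dividing its measure by $A_kT_l^{-\lambda}$ gives $\varphi_l$. Finally, $B\le m^{n-1}\gamma^{-k}$ by (2). □

In (4), the agent with the longest side is not charged for its signals. This is why $n-1$ capacities appear in (2), although all $n$ agents may signal interactively. The theorem suggests measuring a signed measure $\Delta$ on $Z$ by
$$\|\Delta\|_T\doteq\sup_{\varphi\text{ a }T\text{-packing}}\Big|\int\varphi\,\mathrm d\Delta\Big|,\qquad\|\Delta\|_*\doteq\sum_{l\ge0}T_l^{-\lambda}\|\Delta\|_{T_l}.$$

### 3.2 Addressing Estimation Issues

Our episodes will have $\ell\doteq\lceil\log K/\log(1/\gamma)\rceil$ transitions. A *grid* divides each $Z^i$ into $N$ cells. For finite observations there is one grid, whose cells are the observations. For continuous ones we use every regular grid with $N=g^d\le K\ell$ cubes.

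Suppose the pool holds $j\ge1$ transitions from $(x,u)$, with empirical law $\hat p(\cdot|x,u)$. A model $(p',r')$ of the class is *consistent* if, at every such pair, $r'(x,u)$ is the observed reward and
$$\Big|\sqrt{p'(y,R|x,u)}-\sqrt{\hat p(y,R|x,u)}\Big|\le\sqrt{\frac{LN\operatorname{per}(R)}{j}}\tag{5}$$
for every $y$, every grid, and every rectangle $R$ whose sides are unions of cells. Here $L\doteq C\log K$ with $C$ large enough.

**Lemma 2.** *With probability at least $1-1/K$, the true model is consistent throughout the $K$ episodes.*

*Proof.* Draw in advance an i.i.d. sequence of outcomes for each $(x,u)$, to be used at its successive visits. The relative entropy between Bernoulli laws of means $a$ and $a'$ is at least $(\sqrt a-\sqrt{a'})^2$. By Chernoff's bound, for fixed $j$, an instance of (5) with $N\operatorname{per}(R)=h$ fails with probability at most $2e^{-Lh}$. A grid has at most $(nN)^h$ such rectangles, and $N\le K\ell$. Sum over $h\ge1$ and over the at most $|X|^2|U|(K\ell)^2$ choices of $x,u,y,j$ and grid. □

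**Lemma 3.** *Let $p$ and $p'$ belong to consistent models, and let $(x,u)$ have $j\ge0$ recorded transitions. For every $y$, the measure $\Delta\doteq p'(y,\cdot|x,u)-p(y,\cdot|x,u)$ satisfies $\|\Delta\|_*\lesssim\eta(j)$.*

*Proof.* Packings are bounded by one, so $\|\Delta\|_T\le2$ and $\|\Delta\|_*\le C$. This settles $j=0$, and also $j\le N$ for finite observations.

Fix a grid, and let $t_R$ be the right side of (5). Abbreviate $p(y,R|x,u)$ to $p(R)$. Consistency gives $|\sqrt{p'(R)}-\sqrt{p(R)}|\le2t_R$, and so
$$|\Delta(R)|\le4t_R\sqrt{p(R)}+4t_R^2.$$
Let $\varphi$ be a $T$-packing made of rectangles of cells. Its overlap bound implies $\int p(R_\omega)\mathrm d\omega\le1$. By Cauchy–Schwarz, $|\int\varphi\,\mathrm d\Delta|\le4\sqrt{LNT/j}+4LNT/j$. As the integral is also at most $2$, it is at most $8\sqrt{LNT/j}$.

Applying (5) to the $N^n$ joint cells $c$ gives a second bound:
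$$\sum_c|\Delta(c)|\le2\sqrt{nL/j}\sum_c\big(\sqrt{p'(c)}+\sqrt{p(c)}\big)\le4\sqrt{nLN^n/j}.$$
Therefore
$$\Big|\int\varphi\,\mathrm d\Delta\Big|\lesssim\min\big\{1,\ \sqrt{NT/j},\ \sqrt{N^n/j}\big\}.\tag{6}$$

*Finite observations.* Let $D\doteq\min(j,N^n)\ge N$. By (6), $\|\Delta\|_T\lesssim\sqrt{\min(NT,D)/j}$. Since $\lambda\le\frac12$, each of the $O(\log K)$ terms of $\|\Delta\|_*$ with $T_l\le D/N$ is $\lesssim(N/D)^\lambda\sqrt{D/j}$. The remaining terms are bounded by a geometric series of the same order. This order is $\eta(j)$.

*Continuous observations.* Let $\varphi$ be any $T$-packing, and let $\bar\varphi$ be its average on each joint cell. Replace each side $R^i_\omega$ by the union of the cells in which its relative measure exceeds a uniform threshold in $[0,1]$, using independent thresholds for different sides. The new rectangle has expected perimeter $\operatorname{per}(R_\omega)$, and its expected indicator is the cell average of $\mathbf 1_{R_\omega}$. So $\bar\varphi$ is a $T$-packing made of rectangles of cells.

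The density of $\Delta$ is within $2Hg^{-\beta}$ of its cell average. Hence $|\int(\varphi-\bar\varphi)\mathrm d\Delta|\le2Hg^{-\beta}$, and (6) gives
$$\|\Delta\|_T\lesssim g^{-\beta}+\min\big\{\sqrt{g^dT/j},\ \sqrt{g^{nd}/j}\big\}.$$
Let $T^*\doteq j^{(n-1)d/(2\beta+nd)}\le j$. For $T\le T^*$, take $g=\lfloor(j/T)^{1/(2\beta+d)}\rfloor$, which gives $\|\Delta\|_T\lesssim(T/j)^{\beta/(2\beta+d)}$. For $T>T^*$, take $g=\lfloor j^{1/(2\beta+nd)}\rfloor$, which gives $\|\Delta\|_T\lesssim j^{-\beta/(2\beta+nd)}$.

The function $T^{-\lambda}(T/j)^{\beta/(2\beta+d)}$ is monotone in $T$, and the larger of its values at $1$ and $T^*$ is $j^{-b}$. This bounds the $O(\log K)$ terms with $T_l\le T^*$. The remaining terms are again bounded by a geometric series, of order at most $j^{-b}$. □

### 3.3 Addressing Plan Evaluation Issues

We now combine Theorem 1 with the simulation argument of Kearns and Singh [2002].

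**Lemma 4.** *Let $M=(p,r)$ and $M'=(p',r')$ be consistent models, and let $j(x,u)$ be the counts in the pool. For every plan $\rho$,*
$$|J_{M'}(\rho)-J_M(\rho)|\lesssim\frac1K+\mathbb E^\rho_M\sum_{t<\ell}\eta\big(j(x_t,u_t)\big).$$

*Proof.* Rewards from time $\ell$ onward contribute at most $2\gamma^\ell/(1-\gamma)\le C/K$. Replacing $r$ by $r'$ in $M$ changes rewards only at pairs with $j=0$, where $\eta(j)=1$. So we may use $r'$ in both models.

Fix a time $h<\ell$. For $0\le t\le h$, let $G_t$ be the expectation of $r'(x_h,u_h)$ when the first $t$ transitions follow $p$ and the rest follow $p'$. Then, for $t<h$,
$$G_t-G_{t+1}=\mathbb E_M^\rho\sum_y\int f(z)\,(p'-p)(y,\mathrm dz|x_t,u_t),$$
where $f$, which depends on $y$ and $z_{1:t}$, is a section of lag $h-t-1$ in $M'$. Theorem 1 and Lemma 3 give
$$\gamma^h|G_t-G_{t+1}|\lesssim\mathbb E_M^\rho\,\eta(j(x_t,u_t)).$$
Sum over $t<h<\ell$, and recall that $\ell\le C\log K$. □

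## 4 The Optimistic Replay Algorithm

The algorithm follows the principle of optimism [Jaksch et al., 2010], with (5) as its confidence set. It runs only decentralized plans.

**Algorithm 1** Optimistic Replay

```
Start with an empty replay pool.
for κ = 1, …, K do
    Choose a consistent model M_κ and a plan ρ_κ whose value is within
        1/K of the supremum over all such pairs
        (choose any plan if no model is consistent).
    Run ρ_κ for ℓ transitions and add them to the pool.
end for
Return one of ρ_1, …, ρ_K uniformly at random.
```

**Theorem 2.** *In both classes, Algorithm 1 satisfies $\mathbb E\sum_{\kappa\le K}(J_M^*-J_M(\rho_\kappa))\lesssim K\eta(K)$ for every $M$. In particular, $\mathcal R(K)\lesssim\eta(K)$.*

*Proof.* Let $j_\kappa$ be the counts before episode $\kappa$. If $M$ is consistent at that time, then $J_M^*\le J_{M_\kappa}(\rho_\kappa)+1/K$ and Lemma 4 applies. By Lemma 2, the other case has probability at most $1/K$, and it costs at most $2/(1-\gamma)$. Hence
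$$\mathbb E\sum_\kappa\big(J_M^*-J_M(\rho_\kappa)\big)\lesssim1+\mathbb E\sum_\kappa\sum_{t<\ell}\eta\big(j_\kappa(x_t^\kappa,u_t^\kappa)\big).$$
The episodes that visit a given pair $(x,u)$ start with distinct counts, and each visits it at most $\ell$ times. As $\eta$ is nonincreasing, the double sum is at most $|X||U|\ell\sum_{j=0}^{K-1}\eta(j)$.

Finally, $\eta(j)\le\sqrt{K/j}\,\eta(K)$ for $1\le j\le K$. This gives $\sum_{j<K}\eta(j)\le1+2K\eta(K)$, and also $K\eta(K)\ge1$. □

## 5 Hard Domains

We now construct domains in which agent 1 profits from knowing what the others saw. We first need a code that operates above the Shannon capacity. The next lemma is a form of the achievability theorem of Dueck and Körner [1979], and we prove the version we use.

**Lemma 5.** *Suppose $\lambda<\frac12$. For every integer $1\le N'\le K$, there are a length $k$ and a code for $N'$ equiprobable messages over $k$ uses of $W$ whose probability $\pi$ of correct decoding satisfies*
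$$\gamma^k\pi^{n-1}\gtrsim(N')^{-(n-1)\lambda}.$$

*Proof.* Here $\gamma\Gamma^{n-1}=1$, so $\Gamma>1$. With $P$ and $Q$ as in Lemma 1, set
$$V(a,e)\doteq P(a)Q(e)\Big(\frac{W(e|a)}{\Gamma Q(e)}\Big)^\nu.$$
This is a probability distribution with second marginal $Q$. Its relative entropy $I$ with respect to $P\otimes Q$ is positive. Otherwise $W(\cdot|a)=\Gamma Q$ for $a$ in the support of $P$, which would force $\Gamma=1$. Let $k\doteq\lfloor(\ln N')/I\rfloor$.

Let $s$ be the size of the support of $V$. Let $G$ be a most likely type class under $V^{\otimes k}$, with counts $k_c$. Then $V^{\otimes k}(G)\ge(k+1)^{-s}$. Moving one count cannot increase the probability of $G$, so $k_cV(c')\le(k_{c'}+1)V(c)$. Summing over $c'$ gives $k_c\le(k+s)V(c)$, and therefore $\sum_c|k_c-kV(c)|\le2s$.

It follows that on $G$, for some constant $C\ge1$,
$$\frac{V^{\otimes k}(a,e)}{P^{\otimes k}(a)Q^{\otimes k}(e)}=\Big(\frac{W^{\otimes k}(e|a)}{\Gamma^kQ^{\otimes k}(e)}\Big)^\nu\in[N'/C,\ CN'].\tag{7}$$

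Draw $N'$ codewords independently from $P^{\otimes k}$, and fix an output word $e$. By (7), each codeword $a$ has $(a,e)\in G$ with probability at least $V^{\otimes k}(G|e)/(CN')$. So at least one does with probability at least $V^{\otimes k}(G|e)/(2C)$.

Maximum-likelihood decoding achieves $\pi=\frac1{N'}\sum_e\max_aW^{\otimes k}(e|a)$, where the maximum is over codewords. Using (7) again,
$$\mathbb E\pi\ge\frac{\Gamma^k(N'/C)^{1/\nu}}{N'}\cdot\frac{V^{\otimes k}(G)}{2C}\gtrsim\Gamma^k(N')^{-\lambda}.$$
Some code does at least as well as this mean, and $\gamma\Gamma^{n-1}=1$ completes the proof. □

**The guessing domain.** Give agent 1 a set of $N$ cells and every other agent $N'\le N$ cells, with $D\doteq N(N')^{n-1}\le K$.

- For finite observations, the cells are single observations and $\psi\equiv1$.
- For continuous observations, the cells form regular grids and $\psi(z)\doteq\prod_i\psi^i(z^i)$. On a cube of side $1/g$ and centre $w$, we set $\psi^i(z^i)\doteq1-2g\|z^i-w\|_\infty$.

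In both cases $\psi$ has the same mean $\bar\psi\ge1/C$ on every joint cell. Let $\xi\in\{-1,1\}^D$ assign a sign to each joint cell, and let $c(z)$ be the cell of $z$. Put
$$\delta\doteq c_0\sqrt{D/K}\,/\ln K,$$
where $c_0\le\frac12$ is a small absolute constant.

The model $M_\xi$ uses an initial state and two absorbing states $y=\pm1$. Any further states are unreachable and have fixed dynamics. From the initial state, the reward is zero, $z$ is uniform on the union of the joint cells, and the next state is $y$ with probability
$$\tfrac12\big(1+y\,\delta\,\xi_{c(z)}\psi(z)\big).$$
In state $y$, the reward is $y\chi(u^1)$, where $\chi$ is a fixed map from controls onto $\{-1,1\}$. Agent 1 then observes the effects $e^2,\dots,e^n$, and the other agents observe independent uniform noise.

For continuous observations, these effects are encoded by $|E|^{n-1}$ fixed Lipschitz densities with disjoint supports. If $N=g^d$, the initial density has Hölder constant at most $n\delta g^\beta$. So for $H$ large enough, $M_\xi$ belongs to the class whenever $g^{2\beta}D\le K$.

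Given the first observation, later observations are independent of $y$. Hence $J_{M_\xi}(\rho)$ is a linear function of $\xi$. Extend it linearly to $\mathbb R^D$, and define $F(\xi)\doteq\sup_\rho J_{M_\xi}(\rho)$. The function $F$ is convex and positively homogeneous.

**Lemma 6.** *If $\xi$ is uniform, every learner satisfies $\mathbb E J_{M_\xi}(\hat\rho)\le\frac12\mathbb EF(\xi)$.*

*Proof.* Only the first transition of an episode depends on $\xi$, and it does not depend on the controls. So the data amount to $K$ pairs $(y_\kappa,z_\kappa)$, i.i.d. given $\xi$, together with independent randomness. The posterior mean of $\xi_c$ is
$$\bar\xi_c=\tanh\sum_{\kappa\le K}\mathbf 1\{c(z_\kappa)=c\}\operatorname{artanh}\big(\delta y_\kappa\psi(z_\kappa)\big).$$
By linearity, $\mathbb EJ_{M_\xi}(\hat\rho)\le\mathbb EF(\bar\xi)$.

Given $\xi$, the summands are independent and bounded by $2\delta$. Their means are at most $2\delta^2/D$ in absolute value, and their variances are at most $4\delta^2/D$. Apply Bernstein's inequality and a union bound over the $D\le K$ cells. With probability at least $\frac34$, for an absolute constant $C$,
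$$\|\bar\xi\|_\infty\le\frac{2\delta^2K}{D}+C\delta\Big(\sqrt{\frac{K\ln K}{D}}+\ln K\Big)\le2c_0^2+2Cc_0\le\frac14.$$
Thus $\mathbb E\|\bar\xi\|_\infty\le\frac12$.

Flipping $\xi_c$ together with the labels in cell $c$ preserves the joint law and flips only $\bar\xi_c$. So $\bar\xi$ has the law of $|\bar\xi|\odot\xi'$, where $\xi'$ is an independent uniform sign vector and $\odot$ is the coordinatewise product.

We finish with the contraction argument [Ledoux and Talagrand, 1991]. The function $w\mapsto\mathbb EF(w\odot\xi')$ is convex and positively homogeneous, and it equals $\mathbb EF(\xi)\ge0$ at every vertex of $[-1,1]^D$. It is therefore at most $\|w\|_\infty\mathbb EF(\xi)$. Hence $\mathbb EF(\bar\xi)\le\frac12\mathbb EF(\xi)$. □

**Theorem 3.** *In both classes, $\mathcal R(K)\gtrsim\eta(K)$.*

*Proof.* Suppose that $\lambda<\frac12$ or $N'=1$. If $N'=1$, take the empty code, with $k=0$ and $\pi=1$. Otherwise take the code of Lemma 5.

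Consider the following plan, which may depend on $\xi$. At times $1,\dots,k$, each agent $i\ge2$ plays the codeword of its cell. At time $k+1$, agent 1 decodes these cells, adds its own to form a joint cell $\hat c$, and plays a control with $\chi(u^1)=\xi_{\hat c}$. All other controls are fixed.

Averaged over $\xi$, the rewards at times other than $k+1$ vanish. The decoding does not depend on $\xi$, and $\mathbb E\,\xi_c\xi_{c'}=\mathbf 1\{c=c'\}$. The plan therefore has mean value $\gamma^{k+1}\delta\bar\psi\,\pi^{n-1}$. By Lemma 6,
$$\mathcal R(K)\ge\tfrac12\mathbb EF(\xi)\gtrsim\sqrt{D/K}\;(N')^{-(n-1)\lambda}.\tag{8}$$

*Finite observations.* If $\lambda=\frac12$, take $N'=1$. Otherwise take $N'=\lfloor\min\{N,(K/N)^{1/(n-1)}\}\rfloor$. In both cases the right side of (8) is at least $\eta(K)/C$.

*Continuous observations.* Taking $N'=1$ and $g=\lfloor K^{1/(2\beta+d)}\rfloor$ gives $\mathcal R(K)\gtrsim K^{-\beta/(2\beta+d)}$. This is $K^{-b}$ when $\lambda\ge\beta/(2\beta+d)$. Otherwise $\lambda<\frac12$, and we take $N'=N=g^d$ with $g=\lfloor K^{1/(2\beta+nd)}\rfloor$. Then (8) gives
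$$\mathcal R(K)\gtrsim K^{-(\beta+(n-1)\lambda d)/(2\beta+nd)}=K^{-b}.$$
Both choices satisfy $g^{2\beta}D\le K$. □

Table 1 evaluates the exponents in a few cases. For two controls that are swapped with probability $\zeta$, concavity and symmetry make the uniform $P$ optimal in (1). Hence $\Gamma(2)=\sqrt{1+(1-2\zeta)^2}$.

| Actuators | $\lambda$ | $\theta$ | $b$ for $d=\beta=1$ |
|---|---|---|---|
| 5 controls, noiseless | 0.065 | 1.87 | 0.266 |
| 3 controls, noiseless | 0.096 | 1.81 | 0.274 |
| 2 controls, noiseless | 0.152 | 1.70 | 0.288 |
| 2 controls, swapped with probability 0.3 | 0.5 | 1 | 0.333 |

Table 1: Optimal exponents for two agents and $\gamma=0.9$, computed from (2).

## 6 Discussion

Theorems 2 and 3 determine the size of the replay pool up to logarithmic factors. Reaching error $\epsilon$ takes $\min\{N\epsilon^{-1/\lambda},\,N^\theta\epsilon^{-2}\}$ episodes with finite observations, and $\epsilon^{-1/b}$ episodes with continuous ones. In the finite case, the single-agent cost $N/\epsilon^2$ is attainable exactly when $\gamma\,\Gamma(2)^{n-1}\le1$. The threshold is thus set by the Rényi capacity of order two. The Shannon capacity does not locate it, because a discounting team may prefer a short message that is rarely decoded to a long reliable one. For every $\gamma<1$ we have $\theta<n$, so the dependence $N^n$, which is optimal for a centralized team, is never optimal for a decentralized one.

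A threshold of a similar form, $\gamma\sqrt m=1$, appears in open-loop planning [Bubeck and Munos, 2010]. There it comes from searching through control sequences without access to states. Here the states are recorded and the hard domains need no exploration. The transition comes entirely from what agents can tell one another at execution time.

The guarantees are statistical. Algorithm 1 includes Dec-POMDP planning as a subproblem, and we have not optimized the constants or the logarithmic factors. Hidden states and controls are finite, and the smoothness is at most Lipschitz. The lower bounds remain valid if hidden states are discarded from the pool, but our upper bounds use them. The optimal rates without hidden states remain open.
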